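\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cN}{{\cal N}}
\newcommand{\hC}{\widehat{\cal C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\allowdisplaybreaks

\title{From Exponential to Polynomial Rates:\\ Sharp Bounds for Membership Estimation at Every Level of Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a network with $n$ nodes, where node $i$ has expected degree about $d_i$ and divides its membership among $K$ communities according to a probability vector $\pi_i$. If all nodes are pure, the optimal error in estimating the $\pi_i$ is exponentially small in the degrees. If mixing is unrestricted, it is polynomially small. We determine what happens in between.

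We use the degree-corrected mixed membership model and allow severe degree heterogeneity. Suppose that for each $t$, at most $M(t)$ nodes are farther than $t$ from being pure, and let $L(z)=\sum_i e^{-zd_i}$. For every such profile $M$, the minimax average $\ell^1$-error is of order
\[
\frac1n\int_0^1\min\{M(t),L(t^2)\}\,dt\;+\;\frac1n L\big((1+o(1))I_*\big),
\]
where $I_*$ is an explicit Chernoff exponent. No logarithmic factor is lost, and the average degree may diverge arbitrarily slowly. The known rates for community detection and for mixed-membership estimation are the cases $M\equiv0$ and $M\equiv n$.

For networks with a vanishing fraction of mixed nodes and no very small degrees, we also find the exact constant in the risk, up to the point where the exponential rate takes over. A polynomial-time estimator that knows neither the degrees, the connectivity matrix nor the profile attains these bounds, at an additional cost of order one misestimated node.
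\end{abstract}

\section{Introduction}

Let $A\in\{0,1\}^{n,n}$ be the adjacency matrix of an undirected network without self-edges. The network has $K$ communities, and node $i$ carries a probability mass function (PMF) $\pi_i\in\mathbb{R}^K$ whose $k$th entry is its share in community $k$. The node is \emph{pure} if $\pi_i$ is one of the basis vectors $e_1,\ldots,e_K$, and \emph{mixed} if not. We wish to recover $\Pi=[\pi_1,\ldots,\pi_n]'$ from $A$.

There are two minimax theories for this problem. Suppose for the moment that all degrees are about $d$. If every node is known to be pure, the optimal error decays exponentially in $d$ \cite{ZZ,GMZZ}. If a constant fraction of the nodes may be mixed, Jin and Ke \cite{JK} showed that the error is at least of order $d^{-1/2}$, and they emphasized how far apart the two answers are. Ke and Wang \cite{KW} later found the polynomial rate, up to a logarithmic factor, for general degree sequences.

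Many networks fit neither description. In a network of political books, for instance, one expects most titles to be partisan, some to lean slightly toward the other side, and a few to sit in the middle. The first theory does not apply to such a network, and the second charges an error of order $d^{-1/2}$ to every node. This leaves open how much mixing the exponential rate can tolerate, what replaces that rate afterwards, and whether one must know the amount of mixing in order to benefit from it. Below, we set up the model, give a lower bound for every amount of mixing, and construct one estimator that attains it.

\subsection{Model}
In the degree-corrected mixed membership (DCMM) model \cite{JKL}, the variables $A(i,j)$, $i<j$, are independent and Bernoulli with means
\beq\label{model}
\Omega_{ij}=\theta_i\theta_j\cdot\pi_i'P\pi_j .
\eeq
Here $\theta_i>0$, and $P\in\mathbb{R}^{K,K}$ is symmetric and non-singular with unit diagonal. We fix $K\ge2$, a matrix $P$ with positive entries, and a PMF $v$ with positive entries, which gives the relative sizes of the communities. We also fix a constant $c>0$ that is sufficiently small in terms of $(P,v)$. In particular,
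\beq\label{cond-c}
v_k\ge 2c,\qquad c\le P_{k\ell}\le 1/c,\qquad \|P^{-1}\|\le 1/c .
\eeq

Degree heterogeneity is described by a sequence $0<d_1\le\ldots\le d_n$ that changes with $n$. Write $T=\sum_i d_i$ and $\bar d=T/n$. Throughout, we assume
\beq\label{cond-d}
\bar d\to\infty,\qquad d_n^2=o(T),\qquad \lim_{x\to\infty}\limsup_{n\to\infty}\frac1T\sum_{i:\,d_i>x\bar d}d_i=0 .
\eeq
The second condition makes the edge probabilities small. The third holds for degrees shaped like any fixed law with a finite mean, including power laws. There is no lower bound on $d_1$ and no bound on $d_n/d_1$.

Let $S=(T/v'Pv)^{1/2}$. If $\sum_j\theta_j\pi_j=Sv$, then the $i$th row sum of $\Omega$ equals $S\theta_i\,v'P\pi_i$. We will ask that this quantity be close to $d_i$.

\subsection{Loss function and mixing profile}
We use the average $\ell^1$-error, minimized over permutations $\sigma$ of the $K$ coordinates:
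\[
\cH(\hat\Pi,\Pi)=\min_\sigma\frac1n\sum_{i=1}^n\|\sigma\hat\pi_i-\pi_i\|_1 .
\]
Define the \emph{impurity} of node $i$ and the \emph{mixing profile} of the network by
\[
b_i=\min_{1\le k\le K}\|\pi_i-e_k\|_1,\qquad M_\Pi(t)=\#\{i:b_i>t\}.
\]
A \emph{profile} is any non-increasing, right-continuous function $M:[0,\infty)\to\{0,1,\ldots,n\}$. Let $\cN_k=\{i:\pi_i=e_k\}$. We denote by $\cG_n(M)$ the set of $(\theta,\Pi)$ such that $M_\Pi\le M$ and, for all $i$ and $k$,
\beq\label{class}
\Big|\log\frac{S\theta_i\,v'P\pi_i}{d_i}\Big|\le\frac{b_i}{c},\qquad
\Big\|\frac1S\sum_{j=1}^n\theta_j\pi_j-v\Big\|_1\le\bar d^{-1/3},\qquad
\sum_{j\in\cN_k}\theta_j\ge cS .
\eeq
Thus a pure node has expected degree $(1+o(1))d_i$, and mixing may change the degree by a bounded factor. The last condition makes the model identifiable. For an integer $m$, the constant profile gives the class $\cG_n(m)$ of networks with at most $m$ mixed nodes. The minimax risk is
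\[
R_n(M)=\inf_{\hat\Pi}\sup_{(\theta,\Pi)\in\cG_n(M)}\E\,\cH(\hat\Pi,\Pi).
\]

{\bf Remark}. In \cite{JK,KW} it is $\theta$ that is held fixed. We fix the expected degrees instead, so that the degree of a pure node does not reveal its label. On $\cG_n(n)$ we have $\theta_i\asymp d_i/S$, so the two conventions agree up to constant factors.

Below, $C$ and $c_1,c_2,\ldots$ are positive constants that depend only on $(K,c)$, and $C$ may change between occurrences. The constants $C_\eta,c_\eta$ may also depend on $\eta$. Every $o(1)$ term is uniform over nodes, profiles and members of the class.

\subsection{Lower bound}
The degrees enter our results through their Laplace transform. Let
\beq\label{Psi}
L(z)=\sum_{i=1}^ne^{-zd_i},\qquad \Psi(M)=\int_0^1\min\{M(t),L(t^2)\}\,dt .
\eeq
Roughly, $M(t)$ counts the nodes that are mixed at level $t$, and $L(t^2)$ counts the nodes that noise makes look mixed at level $t$. At each level an estimator can afford to be wrong on the smaller of the two groups.

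For a positive $K\times K$ matrix $H$, write $q_H(\pi)=H\pi/(\one'H\pi)$. Put $H_*=\mathrm{diag}(v)P$, $q_*=q_{H_*}$ and $p_k=q_*(e_k)$. In a nearly pure network, $q_*(\pi)$ is the distribution of the community of a neighbor of a node with membership $\pi$. With $KL$ the Kullback--Leibler divergence, define
\begin{align*}
I_*&=\min_{k\ne\ell}\max_{0\le\alpha\le1}\Big\{1-\sum_{r=1}^Kp_k(r)^{1-\alpha}p_\ell(r)^\alpha\Big\},\qquad\quad
\rho(q,p)=\big(1-e^{-KL(q,p)}\big)^{1/2},\\
\tau(t)&=\max\big\{\|\pi-e_k\|_1:\ 1\le k\le K,\ \pi\mbox{ a PMF},\ \rho(q_*(\pi),p_k)\le t\big\}.
\end{align*}

\begin{thm}[Lower bound for every profile]\label{thm:LB}
Suppose \eqref{model}--\eqref{cond-d} hold, and fix $\eta>0$. For all large $n$ and every profile $M$,
\[
nR_n(M)\ge c_\eta\big[\Psi(M)+L((1+\eta)I_*)\big].
\]
\end{thm}

For networks with $m$ mixed nodes, we can identify the constant. Let $z_m$ solve $L(z_m)=m$.

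\begin{thm}[Lower bound with the exact constant]\label{thm:LB2}
Suppose \eqref{model}--\eqref{cond-d} hold, and $m=m_n$ satisfies
\beq\label{cond-m}
m\to\infty,\qquad d_1z_m\to\infty,\qquad \limsup_{n\to\infty}z_m<I_* .
\eeq
Then $nR_n(m)\ge(1-o(1))\,m\,\tau(\sqrt{z_m})$.
\end{thm}

The middle condition holds whenever $m=o(n)$ and a constant fraction of the degrees are $O(d_1)$, as for a Pareto law. Both bounds are attained (Corollary~\ref{cor:main}), so the following examples describe the minimax risk itself.

{\bf An example}. Let all degrees equal $d$, and let $K=2$, $v=(1/2,1/2)'$ and $P_{12}=a\ne1$. Then $I_*=(1-\sqrt a)^2/(1+a)$, and $\tau(t)\sim2\sqrt{2a}\,t/|1-a|$ as $t\to0$. With $\epsilon=m/n$, and $m\to\infty$ in the two middle cases,
\[
R_n(m)\ \begin{cases}
\ \asymp d^{-1/2}, & \epsilon\asymp1,\\[2pt]
\ \sim\dfrac{2\sqrt a}{|1-a|}\,\epsilon\sqrt{\dfrac{2\log(1/\epsilon)}{d}}, & 1\ll\log(1/\epsilon)\ll d,\\[8pt]
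\ \sim\epsilon\,\tau(\sqrt z), & \epsilon=e^{-zd},\ 0<z<I_*,\\[2pt]
\ =e^{-(1+o(1))I_*d}, & \epsilon\le e^{-I_*d}.
\end{cases}
\]
The first line is the rate of \cite{JK} and the last is that of \cite{ZZ}. On the logarithmic scale, the exponential rate survives exactly as long as the mixed nodes are no more numerous than the nodes that would be misclassified anyway.

{\bf Remark}. Degree heterogeneity can change the dependence on $\epsilon$ by a power. Suppose $d_i\asymp\bar d\,(i/n)^{1/\alpha}$ with $\bar d^{\,\alpha}\le n$, as in the lower tail of a Gamma law with shape $\alpha$. Then $L(z)\asymp n\min\{1,(z\bar d)^{-\alpha}\}$ for $z\le2$. For $\alpha>1/2$, this gives
\[
R_n(\epsilon n)\asymp\epsilon^{1-1/(2\alpha)}\,\bar d^{-1/2}+\bar d^{-\alpha}.
\]
For $\alpha<1/2$ it gives $R_n(\epsilon n)\asymp\bar d^{-\alpha}$ for all $\epsilon$, so that knowing every node to be pure is of no help.

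{\bf Remark}. For $M\equiv n$ we have $\Psi(n)\asymp\sum_i\min\{1,d_i^{-1/2}\}$, which is the rate of Ke and Wang \cite{KW} for fixed $K$ and $P$. For $M\equiv0$ only $L((1+o(1))I_*)$ remains. With two symmetric communities this is the rate of Gao et al.\ \cite{GMZZ}, and in general $I_*$ is the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS} per unit of degree; see \cite{Arts} for a related exact recovery threshold. Between the two ends, the closest result we know is that of Liu and Moitra \cite{LM}. They allow an $\epsilon$-fraction of arbitrary nodes in a block model without degree correction, at an additive cost $O(\epsilon)$. The example shows that mixed nodes cost much less than this unless $\epsilon$ is exponentially small.

\subsection{Achievability}\label{sec:est}
Our estimator treats a node as mixed only if the nodes that look at least as mixed greatly outnumber those that noise alone would produce. It uses a small accuracy parameter $\eta>0$ and two large constants $J$ and $\kappa$ that depend only on $(K,c,\eta)$. For a PMF $q$, write $\pi_H(q)=(H^{-1}q)_+/\|(H^{-1}q)_+\|_1$.

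\begin{enumerate}
\item Assign the nodes independently and uniformly to $J$ folds. For each fold, delete it and apply the pilot procedure of Section~\ref{sec:pilot} to the remaining graph. This returns disjoint sets of nodes $\hC_1,\ldots,\hC_K$ and a matrix $\hat H$. Put $\hat p_k=q_{\hat H}(e_k)$.
\item For each node $i$ of the deleted fold, let $Y_i(\ell)$ be its number of neighbors in $\hC_\ell$. Put $N_i=\|Y_i\|_1$ and $\hat q_i=Y_i/N_i$, with $\hat q_i=\hat p_1$ if $N_i=0$. Let $\rho_i=\min_k\rho(\hat q_i,\hat p_k)$, let $\hat k_i$ be a minimizer, and let $\tilde\pi_i=\pi_{\hat H}(\hat q_i)$.
\item Pool the folds and set
\[
Q(t)=\#\{i:\rho_i\ge t\},\qquad \hat L(z)=\sum_{i=1}^n\big[1-(1-4\eta)z\big]^{N_i},\qquad t_0=\kappa\Big(\frac{n}{\one'A\one}\Big)^{1/2}.
\]
\emph{Flag} node $i$ if $\rho_i\ge t_0$ and $Q(\rho_i)\ge\kappa\hat L(\rho_i^2)$.
\item Output $\hat\pi_i=\tilde\pi_i$ if $i$ is flagged, and $\hat\pi_i=e_{\hat k_i}$ otherwise.
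\end{enumerate}
If some step is undefined, the output is arbitrary. For fixed $K$ the running time is polynomial in $n$. The procedure does not use $P$, $v$, $\theta$, $d$ or $M$.

\begin{thm}[Upper bound]\label{thm:UB}
Suppose \eqref{model}--\eqref{cond-d} hold, and let $\hat\Pi$ be the estimator above with $\eta$ sufficiently small.
\begin{itemize}
\item[(a)] For all large $n$ and every $(\theta,\Pi)\in\cG_n(n)$,
\[
n\,\E\cH(\hat\Pi,\Pi)\le C_\eta\big[\Psi(M_\Pi+1)+L((1-C\eta)I_*)\big].
\]
Given a profile $M$, a truncated version of $\hat\Pi$ satisfies this bound on $\cG_n(M)$ with $\Psi(M)$ in place of $\Psi(M_\Pi+1)$. Here $C_\eta$ also depends on the speed of convergence in the last condition of \eqref{cond-d}.
\item[(b)] If \eqref{cond-m} holds and $\eta$ is small in terms of $I_*-\limsup z_m$, then
\[
\sup_{\cG_n(m)}n\,\E\cH(\hat\Pi,\Pi)\le(1+C\eta+o(1))\,m\,\tau(\sqrt{z_m}).
\]
\end{itemize}
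\end{thm}

Since $\Psi(M+1)\le\Psi(M)+1$, not knowing the profile costs at most a bounded number of misestimated nodes. The three theorems together give the following.

\begin{cor}[Minimax risk]\label{cor:main}
Under \eqref{model}--\eqref{cond-d}, for each $\eta\in(0,1)$, all large $n$ and every profile $M$,
\[
c_\eta\big[\Psi(M)+L((1+\eta)I_*)\big]\le nR_n(M)\le C_\eta\big[\Psi(M)+L((1-\eta)I_*)\big].
\]
If \eqref{cond-m} holds, then $R_n(m)=(1+o(1))\,(m/n)\,\tau(\sqrt{z_m})$.
\end{cor}

The scope of these results is limited in three ways.
\begin{itemize}
\item As in \cite{ZZ,GMZZ}, the exponential term is determined only up to a factor $1+o(1)$ in the exponent.
\item As in \cite{JK}, $K$ and $P$ are fixed and the pure nodes are not negligible. We also need $P$ to have positive entries. For $M\equiv n$, \cite{KW} allows growing $K$, weak signals and very few pure nodes.
\item The exact constant is proved only under \eqref{cond-m}.
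\end{itemize}

Several of our ideas come from sparse estimation. The factor $\epsilon\sqrt{2\log(1/\epsilon)}$ and the rare two-point prior go back to Donoho, Johnstone, Hoch and Stern \cite{DJHS}. Abramovich, Benjamini, Donoho and Johnstone \cite{ABDJ} showed that false discovery rate thresholding \cite{BH} adapts to the sparsity of a Gaussian mean. Step 3 is a relative of their rule. It compares nodes by apparent impurity rather than by $p$-value, and it decides separately at each level, because $M(t)$ and $L(t^2)$ may cross many times. Sums of exponentials also determine the detection rate for sparse means with unequal variances \cite{CMS}. The statistic $\rho_i$ is a form of Hoeffding's test \cite{Hoeffding}, and refining a pilot with held-out edges is standard in community detection \cite{GMZZ}.

For mixed memberships, thresholding has been used to recover the supports of the $\pi_i$ \cite{AGHK,AL}. Screening for nearly pure units has been used to estimate $P$ \cite{NP} and the atoms of softmax mixtures \cite{BBWW}. To our knowledge, none of these works gives the minimax membership error as a function of the amount of mixing.

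\section{Proof of Theorem~\ref{thm:LB}}\label{sec:LB}

Let $u_k=v_k(Pv)_k/(v'Pv)$. The \emph{base prior} draws labels $k_1,\ldots,k_n$ independently from $u$, and sets $\pi_i=e_{k_i}$ and $\theta_i=d_i/(S(Pv)_{k_i})$. Write $x_i=\theta_i\pi_i$. Then $S^{-1}\sum_ix_i$ has mean $v$, and each coordinate has variance $O(d_n/T)=o(1/\bar d)$. A single node contributes $O(d_n/T)$ to this sum. So \eqref{class} holds with probability $1-o(1)$, with room to alter any one node.

We call the nodes $i>\lceil n/2\rceil$ \emph{anchors}. They serve to fix the labeling. The next lemma reduces the problem to the one-node oracle setting discussed in \cite{JK}.

\begin{lem}\label{lem:one}
Take any prior under which $x_1,\ldots,x_n$ are independent and the anchors follow the base prior. Let $\cE_i$ be the event, determined by $x_{-i}=(x_j)_{j\ne i}$, that each community $k$ has at least $u_kn/4$ anchors and that the parameter lies in $\cG_n(M)$ for almost every value of $x_i$. Let $r_i(x_{-i})$ be the Bayes $\ell^1$-risk of estimating $\pi_i$ from $A$ when $x_{-i}$ is known. Then
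\[
nR_n(M)\ge C^{-1}\sum_{i\le\lceil n/2\rceil}\E\big[r_i(x_{-i});\cE_i\big].
\]
\end{lem}

\begin{proof}
Given $\hat\Pi$, let $\hat\sigma$ minimize the error on the anchors, and let $\sigma$ attain the minimum in $\cH$. Suppose each community $k$ has at least $u_kn/4$ anchors. If $\hat\sigma\ne\sigma$, the triangle inequality shows that their errors on the anchors add up to at least $n/C$, and so $\cH\ge1/C$. In either case, $\sum_i\|\hat\sigma\hat\pi_i-\pi_i\|_1\le Cn\cH$. For a non-anchor $i$, the vector $\hat\sigma\hat\pi_i$ is an estimator based on $(A,x_{-i})$. Integrate over the event that the anchor counts are as stated and the parameter is in $\cG_n(M)$. This event contains each $\cE_i$ up to a null set.
\end{proof}

It suffices to prove the bound for each of the two terms separately.

\subsection{The term $\Psi(M)$}
For $0\le t<1$, define $z(t)\in[t^2,\infty]$ by $L(z(t))=\min\{M(t),L(t^2)\}$. This function is non-decreasing and right-continuous. Let $\gamma>0$ be a small constant. For each non-anchor $i$, draw $s_i\in[0,1]$ independently of everything else, with
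\beq\label{prior}
\PP(s_i>t)=\gamma e^{-d_iz(t)}\le\gamma e^{-d_it^2},\qquad 0\le t<1 .
\eeq
Modify the base prior by setting, with $e_{K+1}=e_1$,
\[
\pi_i=(1-\gamma s_i/2)\,e_{k_i}+(\gamma s_i/2)\,e_{k_i+1},\qquad \theta_i=d_i/(S\,v'P\pi_i).
\]
Then $b_i=\gamma s_i\le s_i$. The non-anchors have the smallest degrees, so
\beq\label{sum-s}
\sum_{i\le\lceil n/2\rceil}\E s_i\ge\frac\gamma2\int_0^1L(z(t))\,dt=\frac\gamma2\,\Psi(M).
\eeq

First, we show that $\PP(\cE_i)\ge1/2$. The count $X(t)=\#\{j:s_j>t\}$ has mean at most $\gamma M(t)$, so it vanishes almost surely where $M(t)=0$. For each integer $h\ge0$, the set $\{t:2^h\le M(t)<2^{h+1}\}$ is either empty or has a smallest element $t_h$. Chernoff's bound gives $\PP(X(t_h)\ge2^h)\le(2e\gamma)^{2^h}$. Summing over $h$, with probability at least $1-C\gamma$ we have $X(t)\le M(t)-1$ wherever $M(t)\ge1$. In that case $M_\Pi\le M$ for almost every value of $s_i$.

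The modification moves $x_j$ by at most $Cd_js_j/S$, and $\E s_j\le d_j^{-1/2}$ by \eqref{prior}. Hence it moves $S^{-1}\sum_jx_j$ by at most $C\sum_j\sqrt{d_j}/T\le C\bar d^{-1/2}$ in expectation. Also, $S^{-1}\sum_{j\in\cN_k}\theta_j$ has mean at least $(1-\gamma)v_k$ and variance $o(1)$. It follows that $\PP(\cE_i)\ge1-C\gamma-o(1)\ge1/2$.

Next, we bound $r_i$ on $\cE_i$. We may reveal $k_i=k$, since this only lowers the risk. Let $\pi^{(s)}$ and ${\cal P}_s$ be the membership of node $i$ and the law of its edges when $s_i=s$. The edge probabilities satisfy $\Omega_{ij}^{(s)}=(1+O(\gamma s))\Omega^{(0)}_{ij}$. For small $\gamma$, therefore,
\[
\E_s\frac{d{\cal P}_s}{d{\cal P}_0}=\prod_{j\ne i}\Big(1+\frac{(\Omega_{ij}^{(s)}-\Omega_{ij}^{(0)})^2}{\Omega_{ij}^{(0)}(1-\Omega_{ij}^{(0)})}\Big)\le e^{C\gamma^2d_is^2}\le e^{d_is^2/2}.
\]
Put $\omega(s)=2e^{d_is^2/2}$. By Markov's inequality, $\int\min\{\omega(s)\,d{\cal P}_0,d{\cal P}_s\}\ge1/2$. So every estimator $\hat\pi$ satisfies
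\beq\label{two-pt}
\omega(s)\,\E_0\|\hat\pi-e_k\|_1+\E_s\|\hat\pi-\pi^{(s)}\|_1\ge\gamma s/2 .
\eeq
By \eqref{prior} and integration by parts, $\E[\omega(s_i);s_i>0]\le4\gamma\le\PP(s_i=0)$. Integrating \eqref{two-pt} over the law of $s_i$ on $(0,1]$ thus gives $r_i\ge\gamma\,\E s_i/2$. Lemma~\ref{lem:one} and \eqref{sum-s} yield $nR_n(M)\ge\Psi(M)/C$.

\subsection{The exponential term}
Use the base prior itself, for which $\PP(\cE_i)=1-o(1)$. Let $(k,\ell,\alpha)$ attain $I_*$. Since $p_k\ne p_\ell$, we have $0<\alpha<1$, and hence
\beq\label{stationary}
\sum_rp_k(r)^{1-\alpha}p_\ell(r)^\alpha\log\frac{p_\ell(r)}{p_k(r)}=0 .
\eeq
On $\cE_i$, let ${\cal P}_k$ and ${\cal P}_\ell$ be the laws of the edges of $i$ under the two labels, and let $\Lambda=\log(d{\cal P}_\ell/d{\cal P}_k)$. Under ${\cal P}_k$, the edge probabilities from $i$ to community $r$ add up to $(1+o(1))d_ip_k(r)$. Under ${\cal P}_\ell$, each of them is multiplied by $p_\ell(r)/p_k(r)$. As all edge probabilities are $o(1)$,
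\[
Z\equiv\int(d{\cal P}_k)^{1-\alpha}(d{\cal P}_\ell)^\alpha=e^{-(I_*+o(1))d_i}.
\]
Under the tilted law $Z^{-1}(d{\cal P}_k)^{1-\alpha}(d{\cal P}_\ell)^\alpha$ the edges are independent. There $\Lambda$ has variance $O(d_i)$ and, by \eqref{stationary}, mean $o(d_i)$. Writing $\E_\alpha$ for the tilted expectation, Jensen's inequality gives
\[
\int\min\{d{\cal P}_k,d{\cal P}_\ell\}\ge Z\,\E_\alpha e^{-|\Lambda|}\ge Ze^{-o(d_i)-C\sqrt{d_i}}\ge c_\eta e^{-(1+\eta)I_*d_i}.
\]
The Bayes risk $r_i$ is at least $2\min\{u_k,u_\ell\}$ times the left hand side. The non-anchors account for at least half of $L((1+\eta)I_*)$, so Lemma~\ref{lem:one} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:LB2}}\label{sec:LB2}

We first record some facts about $\rho$ and $\tau$. Call a PMF \emph{regular} if its entries are at least $1/C$. Call a $K\times K$ matrix \emph{regular} if its entries lie in $[1/C,C]$ and its inverse has norm at most $C$.

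\begin{lem}\label{lem:geo}
Let $H$ be a regular matrix, let $p,\tilde p,\tilde q$ be regular PMFs, and let $q,\pi$ be arbitrary PMFs.
\begin{itemize}
\item[(a)] The maps $(H,\pi)\mapsto q_H(\pi)$ and $(H,q)\mapsto\pi_H(q)$ are Lipschitz, and $\pi_H(q_H(\pi))=\pi$.
\item[(b)] We have $\rho(q,p)\asymp\|q-p\|_1$, and
\[
|\rho(q,p)-\rho(q,\tilde p)|\le C\|p-\tilde p\|_1,\qquad |\rho(q,p)-\rho(\tilde q,p)|\le C\|q-\tilde q\|_1 .
\]
\item[(c)] The function $\tau$ is Lipschitz, and $\tau(t)\asymp t$ on $[0,1]$.
\item[(d)] For each $k$, $\rho(q_*(\pi),p_k)\le(1+C\|H-H_*\|)\,\rho(q_H(\pi),q_H(e_k))$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Both denominators are bounded below. For $\pi_H$, this follows from $1=\one'H(H^{-1}q)\le C\|(H^{-1}q)_+\|_1$.

(b) Pinsker's inequality and $KL\le\chi^2\le C$ give the first claim. Along the simplex, the gradient of $KL(q,p)$ in $p$ has entries $1-q(r)/p(r)$, and the gradient in $q$ has entries $\log(q(r)/p(r))$. The former is $O(\|q-p\|_1)$, and so is the latter while the entries of $q$ stay bounded below. Dividing by $2\rho$ shows that the gradients of $\rho$ are bounded. If some entry of $q$ is below half the corresponding entry of $\tilde q$, then $\|q-\tilde q\|_1\ge1/C$ and the last claim follows from $\rho\le1$.

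(c) The relation $\tau(t)\asymp t$ follows from (a) and (b). Let $q=q_*(\pi)$ satisfy $\rho(q,p_k)=t'>t$, and put $x'=KL(q,p_k)\le C$ and $x=-\log(1-t^2)$. The point $p_k+(x/x')(q-p_k)$ lies in the range of $q_*$, which is convex. By convexity of $KL$, its divergence from $p_k$ is at most $x$. Its distance from $q$ is at most $C(1-x/x')\sqrt{x'}\le C(t'-t)$. By (a), $\|\pi-e_k\|_1\le\tau(t)+C(t'-t)$.

(d) The function $\rho^2(q_H(\pi),q_H(e_k))$ is smooth in $(H,\pi)$ for positive $H$, and vanishes with its $\pi$-gradient at $\pi=e_k$. By Taylor's formula, its values at $H$ and $H_*$ differ by at most $C\|H-H_*\|\,\|\pi-e_k\|_1^2$. Both values are of order $\|\pi-e_k\|_1^2$, by (a) and (b).
\end{proof}

Fix a small $\eta>0$ and put $z=z_m/(1+2\eta)$. Let $(k,\pi^*)$ attain $\tau_0=\tau(\sqrt z)$, and put $q=q_*(\pi^*)$ and $z'=\rho^2(q,p_k)\le z$. By Chebyshev's inequality, we can fix a realization of the base prior with
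\[
\Big\|S^{-1}\sum_ix_i-v\Big\|_1\le\bar d^{-1/2},\qquad\sum_{i:\,k_i=k}e^{-d_iz_m}\ge u_km/2 .
\]
Independently \emph{switch} each node of label $k$ with probability $\epsilon_i\propto e^{-d_iz_m}$, normalized so that $\sum_i\epsilon_i=(1-\eta)m$. Then $\epsilon_i\le Ce^{-d_iz_m}=o(1)$. A switched node receives
\[
\pi_i=\pi^*,\qquad\theta_i=(1-z')\,d_i/(S\,v'P\pi^*).
\]

We check that the parameter lies in $\cG_n(m)$ with probability $1-o(1)$. The number of switched nodes is $(1-\eta+o_P(1))m$. For $\ell\neq k$ and $0<\alpha<1$, Jensen's inequality gives $\sum_rp_k(r)^{1-\alpha}p_\ell(r)^\alpha>e^{-KL(p_\ell,p_k)}$, so $\rho^2(p_\ell,p_k)>I_*$. Hence the compact set $\{\pi:\rho^2(q_*(\pi),p_k)\le I_*\}$ contains no vertex other than $e_k$. On this set, $KL(q_*(\pi),p_k)$ is at most the impurity of $\pi$ times a constant depending on $(P,v)$. Since $|\log(1-z')|=KL(q,p_k)$, the first condition in \eqref{class} holds when $c$ is small enough. Switching moves $S^{-1}\sum_ix_i$ by at most
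\[
\frac CT\sum_ie^{-d_iz_m}d_i\sqrt{z_m}\le\frac CT\sum_i\sqrt{d_i}\le C\bar d^{-1/2}
\]
in expectation. The expected total of $\theta_i$ over switched nodes is at most $Ce^{-d_1z_m}S=o(S)$. These two bounds give the other conditions.

Let $\Lambda_i$ be the log-likelihood ratio of ``$i$ is switched'' against ``$i$ is not'', given $x_{-i}$. Write $\E_1$ and $\E_0$ for expectation under these two hypotheses. Switching multiplies each $\Omega_{ij}$ by a factor $1+O(\sqrt z)$ that is bounded away from zero. For $j\in\cN_r$ this factor is $(1-z')q(r)/p_k(r)$. So each $j$ contributes $O(z\Omega_{ij})$ to the mean and variance of $\Lambda_i$, and replacing the Bernoulli divergence by the Poisson one changes the mean by $O(z\sum_j\Omega_{ij}^2)$. For $x_{-i}$ outside a set of probability $o(1)$, the conditional variance is thus $O(d_iz)$, and
\begin{align*}
\E_1[\Lambda_i\mid x_{-i}]&=d_i\sum_r\Big[(1-z')q(r)\log\frac{(1-z')q(r)}{p_k(r)}-(1-z')q(r)+p_k(r)\Big]+o(d_iz)\\
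&=d_iz'+o(d_iz).
\end{align*}
Since $d_1z\to\infty$, Chebyshev's inequality gives $\PP_1(\Lambda_i>(1+\eta)d_iz)=o(1)$, uniformly in $i$.

Now take any estimator, and for nodes of label $k$ let $a_i=\min\{\|\hat\pi_i-e_k\|_1,\tau_0\}$. Then
\beq\label{loss-a}
\sum_i\|\hat\pi_i-\pi_i\|_1\ge\sum_{\rm switched}(\tau_0-a_i)+\sum_{\rm unswitched}a_i .
\eeq
Let $\bar a_i=a_i$ if $\sum_ja_j\le2m\tau_0$, and $\bar a_i=0$ otherwise. A change of measure gives
\[
\E[\bar a_i;\,i\mbox{ is switched}]\le o(\epsilon_i\tau_0)+\epsilon_ie^{(1+\eta)d_iz}\,\E_0\bar a_i\le o(\epsilon_i\tau_0)+Ce^{-\eta d_1z}\,\E\bar a_i .
\]
The sum over $i$ is $o(m\tau_0)$. So with probability $1-o(1)$, between $(1-2\eta)m$ and $m$ nodes are switched and $\sum_{\rm switched}\bar a_i\le\eta m\tau_0$. On this event \eqref{loss-a} is at least $(1-3\eta)m\tau_0$: use the first sum if $\sum_ja_j\le2m\tau_0$, and the second sum otherwise.

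The same holds for each of the $K!$ permuted versions of the estimator, and hence for all of them at once. Therefore $nR_n(m)\ge(1-3\eta-o(1))m\tau_0$. By Lemma~\ref{lem:geo}(c), $\tau_0\ge(1-C\eta)\tau(\sqrt{z_m})$. Letting $\eta\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:UB}}

Put $\beta=\bar d^{-1/2}$, and for a matrix $X$ let $\|X\|_\square$ be the maximum of $x'Xy$ over vectors $x,y$ with entries in $[-1,1]$. Let $\cE$ be the event that $\|A-\Omega\|_\square\le C\beta T$ and that the $\theta_i$ in each fold add up to at most $\eta S$. We take $J=\lceil C/\eta\rceil$.

Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give $\|A-\Omega\|_\square\le C(\sqrt{nT}+n)\le C\beta T$ with probability at least $1-e^{-n}$. Applying Bernstein's inequality to the folds as well, we get
\beq\label{event}
\PP(\cE^c)\le e^{-n}+Je^{-c_\eta T/d_n}\le e^{-d_n}
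\eeq
for large $n$, because $d_n\to\infty$ and $d_n^2=o(T)$. So $\cE^c$ contributes at most $2L(1)\le2L(I_*)$ to $n\E\cH$. On $\cE$ we have $t_0\asymp\kappa\beta$.

\subsection{The pilot}\label{sec:pilot}
Fix a fold $f$ and let $U$ be its complement. Let $\cE_f\supset\cE$ be the event that the fold condition holds and that the bound on $A-\Omega$ holds for the $U\times U$ submatrix. This event does not involve any edge that meets the fold.

\begin{lem}\label{lem:pilot}
From the graph on $U$, one can compute in polynomial time disjoint sets $\hC_1,\ldots,\hC_K\subset U$ and a matrix $\hat H$ with the following properties on $\cE_f$, after relabeling. Let $H$ have $\ell$th row $S^{-1}\sum_{j\in\hC_\ell}\theta_j\pi_j'P$.
\begin{itemize}
\item[(i)] $H$ is regular, and $\|S^{-1}\hat H-H\|\le C\beta$.
\item[(ii)] If $\sum_i\theta_ib_i\le\eta S$, then $\|H-H_*\|\le C\eta$.
\end{itemize}
On $\cE$, the labels from different folds can be matched correctly.
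\end{lem}

The proof is deterministic given $\cE_f$. It combines Grothendieck's inequality, in the manner of Gu\'edon and Vershynin \cite{GV}, with a vertex search like that of \cite{JKL} and with averaging over large subsets as in \cite{BK}. Grothendieck's inequality states that $|\sum_{ij}X_{ij}\langle x_i,y_j\rangle|\le2\|X\|_\square$ for any Euclidean vectors $x_i,y_j$ of norm at most one.

\begin{proof}
All indices range over $U$. Let $g=P\sum_j\theta_j\pi_j$, $\mu_i=\sum_j\Omega_{ij}/\one'\Omega\one$ and $w_i=(g\circ\pi_i)/(g'\pi_i)$, where $\circ$ is the entrywise product. Then
\[
\frac{\Omega_{ij}}{\one'\Omega\one}=\mu_i\mu_jG_{ij},\qquad G_{ij}=w_i'Bw_j,\qquad B_{k\ell}=\frac{(\one'\Omega\one)P_{k\ell}}{g_kg_\ell}.
\]
The matrix $B$ is regular, $\mu_i\asymp\theta_i/S$, and $\|w_i-e_k\|_1\asymp\|\pi_i-e_k\|_1$. For small $\eta$, each $\cN_k\cap U$ has $\mu$-mass at least some constant $2c_1$. Let $\bar A=A/\one'A\one$ and $\hat\mu=\bar A\one$. On $\cE_f$,
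\beq\label{cut}
\|\bar A-(\mu_i\mu_jG_{ij})\|_\square\le C\beta,\qquad\|\hat\mu-\mu\|_1\le C\beta .
\eeq

\emph{Step 1: estimating the rows of $G$.} Let $\hat G$ maximize $2\sum_{ij}\bar A_{ij}X_{ij}-\sum_{ij}\hat\mu_i\hat\mu_jX_{ij}^2$, to within $1/n$, over matrices $X_{ij}=\langle x_i,y_j\rangle$ with $\|x_i\|,\|y_j\|\le C$. This is a semidefinite program, and $G$ is feasible. By \eqref{cut} and Grothendieck's inequality, the objective is uniformly within $C\beta$ of $\sum_{ij}\mu_i\mu_j[G_{ij}^2-(X_{ij}-G_{ij})^2]$. Hence
\[
\sum_{ij}\hat\mu_i\hat\mu_j(\hat G_{ij}-G_{ij})^2\le C\beta .
\]
View the rows as points of $L^2(\hat\mu)$, and call $i$ \emph{accurate} if $\|\hat G_i-G_i\|\le\beta^{1/4}$. The other nodes have mass $o(1)$ under both $\mu$ and $\hat\mu$. We have $G_i=\sum_kw_i(k)h_k$, where $h_k(j)=(Bw_j)_k$. The map $y\mapsto\sum_ky_kh_k$ is bi-Lipschitz, because $\|\sum_ky_kh_k\|^2\ge c_1\|By\|^2$.

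\emph{Step 2: the sets $\hC_k$.} Let $\varrho_i$ be the smallest radius for which the rows within that distance of $\hat G_i$ have $\hat\mu$-mass at least $c_1$. Search over all $K$-tuples of nodes to minimize
\[
\max_k\varrho_{i_k}+\sum_j\hat\mu_j\,\mathrm{dist}\big(\hat G_j,\mathrm{conv}\{\hat G_{i_1},\ldots,\hat G_{i_K}\}\big).
\]
Taking one accurate pure node from each community shows that the minimum is $o(1)$. At a minimizer, each $\hat G_{i_k}$ is therefore within $o(1)$ of an accurate row, and each community has an accurate pure row within $o(1)$ of the hull. So there are row-stochastic matrices $X$ and $\tilde X$ with
\[
\hat G_{i_k}=\sum_\ell X_{k\ell}h_\ell+o(1),\qquad h_\ell=\sum_k\tilde X_{\ell k}\hat G_{i_k}+o(1).
\]
Then $\tilde XX=I_K+o(1)$, which forces every column of $X$ to have an entry $1-o(1)$. After relabeling, $\hat G_{i_k}=h_k+o(1)$.

For a small constant $c_2$, let $\hC_k=\{j:\|\hat G_j-\hat G_{i_k}\|\le c_2\}$. These sets are disjoint. An accurate node belongs to $\hC_k$ if $\|\pi_j-e_k\|_1\le c_2/C$, and only if $\|\pi_j-e_k\|_1\le Cc_2$.

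For $x\in[0,1]^U$, put $\zeta(x)=S^{-1}\sum_ix_i\theta_i\pi_i$, and let $Z$ have columns $\zeta(\one_{\hC_k})$. The $k$th column equals $e_k+O(c_2)$ times a number of order one. So $H=Z'P$ is regular if $c_2$ is small. Under the assumption in (ii), the nodes that are deleted, inaccurate, or of impurity above $c_2/C$ have total $\theta$ at most $C\eta S$. By \eqref{class}, it follows that $Z=\mathrm{diag}(v)+O(\eta)$, which proves (ii).

On $\cE$, two sets from different folds share nodes of total degree at least $T/C$ if their labels agree, and $o(T)$ if not. So matching each set to the set of the first fold with which it shares the largest total degree gives a common labeling.

\emph{Step 3: the matrix $\hat H$.} Let $Y(x)\in\mathbb{R}^K$ have entries $x'A\one_{\hC_\ell}$. Since $T\asymp S^2$, uniformly in $x\in[0,1]^U$,
\beq\label{unif}
S^{-2}Y(x)=H\zeta(x)+O(\beta),\qquad S^{-2}x'Ax=\zeta(x)'P\zeta(x)+O(\beta).
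\eeq
Let $\tilde H$ have columns $Y(\one_{\hC_k})$. Then $\tilde H^{-1}Y(x)=Z^{-1}\zeta(x)+O(\beta)$. For a small constant $c_3$, let $x^{(k)}$ solve the linear program
\[
\mbox{maximize }\ e_k'\tilde H^{-1}Y(x)\qquad\mbox{subject to }\ \one'\tilde H^{-1}Y(x)=c_3,\quad x\in[0,1]^U .
\]
Put $\gamma_\ell=\one'Z^{-1}e_\ell\asymp1$ and $y_\ell=\gamma_\ell\zeta_\ell(x)\ge0$. The constraint implies $\sum_\ell y_\ell=c_3+O(\beta)$. The objective equals $\sum_\ell\alpha_\ell y_\ell+O(\beta)$, where $\alpha_\ell=(Z^{-1})_{k\ell}/\gamma_\ell$. For small $c_2$ we have $\alpha_k\ge3/4$ and $|\alpha_\ell|\le1/4$ for $\ell\ne k$. A multiple of the indicator of $\cN_k\cap U$ is feasible and has value $\alpha_kc_3+O(\beta)$. The maximizer must therefore have $\sum_{\ell\ne k}y_\ell=O(\beta)$, that is,
\[
\zeta(x^{(k)})=(c_3/\gamma_k)\,e_k+O(\beta).
\]
Define $\hat He_k=Y(x^{(k)})/\big((x^{(k)})'Ax^{(k)}\big)^{1/2}$. By \eqref{unif} and $P_{kk}=1$, we get $S^{-1}\hat He_k=He_k+O(\beta)$.
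\end{proof}

\subsection{Two deviation bounds}
Condition on the partition and on the graph on $U$, and suppose $\cE_f$ holds. The vectors $Y_i$ in fold $f$ are then independent, and their coordinates are independent sums of Bernoulli variables. We have $\E Y_i=\lambda_iq_i$, where
\[
q_i=q_H(\pi_i),\qquad\lambda_i=S\theta_i\one'H\pi_i\asymp d_i .
\]
Measure the noise at node $i$ by $\nu_i=\rho(\hat q_i,q_i)$, with the convention that $\nu_i=1$ if $N_i=0$. The first lemma has no prefactor growing with $\lambda_i$, which is why no logarithm is lost.

\begin{lem}\label{lem:tail}
Under this conditioning, $\PP(\nu_i\ge t)\le C_\eta\exp\{-(1-\eta)\lambda_it^2\}$ for $0<t\le1$.
\end{lem}

\begin{proof}
Since $\PP(N_i=0)\le e^{-\lambda_i}$, we may assume $N_i>0$ and $t<1$. Put $x=-\log(1-t^2)$. There is a set of at most $C_\eta$ positive PMFs such that each $q$ with $KL(q,q_i)=x$ has $KL(q,p)\le\eta x$ for some $p$ in the set. Indeed, if $x$ is below a small constant, these $q$ are regular and lie within $C\sqrt x$ of $q_i$, so a net of mesh $c_\eta\sqrt x$ works. For larger $x$, use compactness of the simplex.

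If $KL(\hat q_i,q_i)\ge x$, take $q$ on the segment from $q_i$ to $\hat q_i$ with $KL(q,q_i)=x$, and take $p$ as above. The linear function $y\mapsto\sum_ry(r)\log(p(r)/q_i(r))$ is at most $0$ at $q_i$ and at least $(1-\eta)x$ at $q$. So it is at least $(1-\eta)x$ at $\hat q_i$. In other words, $\phi'Y_i\ge0$ for $\phi(r)=\log(p(r)/q_i(r))-(1-\eta)x$. For each fixed $p$,
\[
\PP(\phi'Y_i\ge0)\le\exp\Big\{\lambda_i\sum_rq_i(r)(e^{\phi(r)}-1)\Big\}=\exp\big\{-\lambda_i(1-e^{-(1-\eta)x})\big\}.
\]
Concavity gives $1-e^{-(1-\eta)x}\ge(1-\eta)t^2$, and a union bound finishes the proof.
\end{proof}

Let $V(t)=\#\{i:\nu_i\ge(1-\eta)t\}$. The second lemma says that the observable $\hat L(t^2)$ controls $V(t)$ at all levels at once.

\begin{lem}\label{lem:max}
There is a constant $\kappa_0$, depending only on $(K,c,\eta)$, such that
\[
\xi=\sup_{0\le t\le1}\big(V(t)-\kappa_0\hat L(t^2)\big)_+\qquad\mbox{satisfies}\qquad\E[\xi;\cE]\le C_\eta .
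\]
\end{lem}

\begin{proof}
It suffices to treat the sums $V_f$ and $\hat L_f$ over one fold, under the conditioning above. For $0\le y\le1$, we have $\E(1-y)^{N_i}=\prod_j(1-y\Omega_{ij})$, where $j$ ranges over the sets $\hC_\ell$. Once $\max\Omega_{ij}\le\eta$, this gives
\beq\label{mgf}
e^{-y\lambda_i/(1-\eta)}\le\E(1-y)^{N_i}\le e^{-y\lambda_i}.
\eeq
Let $\psi(t)=\E\hat L_f(t^2)$, which is continuous and non-increasing. Since $(1-\eta)^4\ge1-4\eta$, Lemma~\ref{lem:tail} and \eqref{mgf} give $\E V_f(t)\le C_\eta\psi(t)$ with $C_\eta\ge1$. Take $\kappa_0=16C_\eta$.

For an integer $h\ge0$, let $[s,s']$ be the interval on which $2^h\le\psi\le2^{h+1}$, if it is non-empty. On this interval, $V_f(t)-\kappa_0\hat L_f(t^2)$ is at most $D_h=V_f(s)-\kappa_0\hat L_f(s'^2)$. For $x,y\in[0,1]$ we have $e^{x/\kappa_0-y}\le1+2x/\kappa_0-y/2$. By independence across nodes,
\[
\E e^{D_h/\kappa_0}\le\exp\big\{2\,\E V_f(s)/\kappa_0-\psi(s')/2\big\}\le e^{-2^h/4}.
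\]
So $\sum_h\E(D_h)_+\le C\kappa_0$. On the remaining interval, where $\psi\le1$, the count $V_f$ is at most its value at the left endpoint, whose mean is at most $C_\eta$.
\end{proof}

\subsection{The case of a general profile}
We work on $\cE$. Let $e_{k_i}$ be a vertex nearest to $\pi_i$. The maps $q_H$ and $\pi_H$ do not change when $H$ is rescaled, so Lemmas~\ref{lem:geo} and \ref{lem:pilot} give
\beq\label{basic}
\rho_i\le\nu_i+C(b_i+\beta),\qquad\|\tilde\pi_i-\pi_i\|_1\le C(\nu_i+\beta),\qquad\|\tilde\pi_i-e_{\hat k_i}\|_1\le C\rho_i .
\eeq
Choose $\kappa\ge\kappa_0/\eta$ so large that the term $C\beta$ in the first inequality is at most $\eta t_0/2$. Then
\beq\label{dichotomy}
\rho_i\ge t\ge t_0\quad\Longrightarrow\quad b_i>c_\eta t\ \mbox{ or }\ \nu_i\ge(1-\eta)t .
\eeq

First, we count the nodes on each side of the flagging rule. Let $Q_0(t)$ and $Q_1(t)$ be the numbers of unflagged and flagged nodes with $\rho_i\ge t$. We claim that
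\beq\label{counts}
Q_0(t)\le\kappa\hat L(t^2)\quad(t\ge t_0),\qquad\qquad Q_1(t)\le2M_\Pi(c_\eta t)+2\xi\quad(t>0).
\eeq
In each case, let $t'\ge t$ be the smallest $\rho_i$ among the nodes counted, so that the count is at most $Q(t')$. In the first case $Q(t')<\kappa\hat L(t'^2)\le\kappa\hat L(t^2)$. In the second case $t'\ge t_0$ and $\kappa\hat L(t'^2)\le Q(t')$. By \eqref{dichotomy} and the definition of $\xi$,
\beq\label{self}
Q(t')\le M_\Pi(c_\eta t')+V(t'),\qquad V(t')\le\eta Q(t')+\xi .
\eeq
This proves \eqref{counts}.

Next, let $\ell_i=\|\hat\pi_i-\pi_i\|_1$. Call $i$ \emph{misassigned} if $b_i\le\eta$ and $\hat k_i\ne k_i$. Every other node has $\|e_{\hat k_i}-\pi_i\|_1\le2b_i/\eta$, and so by \eqref{basic},
\[
\ell_i\le C_\eta\begin{cases}\min\{b_i,\ \rho_i+\nu_i+\beta\},& i\mbox{ unflagged},\\ \min\{b_i+\rho_i,\ \nu_i+\beta\},& i\mbox{ flagged}.\end{cases}
\]
Consider the number of such nodes with $\ell_i>3C_\eta t$. The first entry of each minimum bounds it by $M_\Pi(t)+Q_1(t)$, whose mean on $\cE$ is at most $3M_\Pi(c_\eta t)+C_\eta$. If $t\ge C\kappa\beta\ge t_0$, the second entry bounds it by $Q_0(t)+V(t)$. By \eqref{counts}, \eqref{mgf} and Lemma~\ref{lem:tail}, this has mean at most $C_\eta L(t^2/C)$ on $\cE$. If $t<C\kappa\beta$, the same bound holds because $L(t^2/C)\ge ne^{-\bar dt^2/C}\ge c_\eta n$, by Jensen's inequality. After rescaling $t$ and decreasing $c_\eta$ so that $c_\eta\le\eta/3$, we obtain for $0<y\le2$,
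\beq\label{layer}
\E\big[\#\{i\mbox{ not misassigned}:\ell_i>y\};\cE\big]\le C_\eta\min\big\{M_\Pi(c_\eta y)+1,\ L(c_\eta^2y^2)\big\}.
\eeq
The integral over $y$ is at most $C_\eta\Psi(M_\Pi+1)$.

Last, consider the misassigned nodes. Let $b_i\le\eta$ and $k_i=k$. If $\hat k_i=\ell\ne k$, then $\sum_rY_i(r)\log(\hat p_\ell(r)/\hat p_k(r))\ge0$. For any $\alpha\in[0,1]$, this has conditional probability at most
\beq\label{chernoff}
\exp\Big\{-\lambda_i\Big[1-\sum_rq_i(r)\big(\hat p_\ell(r)/\hat p_k(r)\big)^\alpha\Big]\Big\}.
\eeq
If $\sum_j\theta_jb_j\le\eta S$, then Lemma~\ref{lem:pilot}(ii) and \eqref{class} give $\lambda_i\ge(1-C\eta)d_i$, and $q_i,\hat p_k,\hat p_\ell$ are within $C\eta$ of $p_k,p_k,p_\ell$. With the best $\alpha$, the expected number of misassigned nodes is at most $KL((1-C\eta)I_*)$.

Otherwise, take $\alpha=1/2$. The vectors $\hat p_k$ are separated and $\|q_i-\hat p_k\|_1\le C\eta$, so the expected number is at most $KL(c_4)$. In this case $\sum_jd_jb_j\ge\eta T/C$, and the last condition in \eqref{cond-d} implies $\sum_jb_j\ge4\delta n$ for some $\delta>0$ that does not depend on $n$. We may assume $\delta^2\le c_4$. Then $M_\Pi(\delta)\ge\delta n$, and so $\Psi(M_\Pi)\ge\delta^2L(c_4)$. The misassigned nodes are thus absorbed into the first term of the bound. Together with \eqref{event}, this proves the first claim of (a).

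For the second claim, let $b^*=\sup\{t:M(t)\ge1\}$, with $b^*=0$ if $M\equiv0$. All impurities are at most $b^*$. If $b^*>\eta$, then $M(c_\eta y)\ge1$ for all $y\le2$, and we may replace $M_\Pi+1$ by $2M$ in \eqref{layer}. If $b^*\le\eta$, reset $\hat\pi_i$ to $e_{\hat k_i}$ whenever $\|\hat\pi_i-e_{\hat k_i}\|_1>2b^*$. For a node that is not misassigned, this does not increase the error, and it leaves an error of at most $3b^*$. We then need to integrate \eqref{layer} only over $y<3b^*$, where again $M(c_\eta y)\ge1$.

\subsection{The case of $m$ mixed nodes}
Put $t_m=\sqrt{z_m}$. By \eqref{cond-m}, both $d_1^{-1/2}$ and $t_0$ are $o(t_m)$, and $m\le ne^{-d_1z_m}=o(n)$. By \eqref{cond-d}, it follows that $\sum_i\theta_ib_i=o(S)$, so Lemma~\ref{lem:pilot}(ii) applies. We can therefore choose $t^*=(1+C\eta)t_m$ such that $(1-4\eta)\lambda_i(t^*)^2\ge d_iz_m$ for every pure node. Let
\[
W=\int_{t^*}^1\big[V(t)+\kappa\hat L(t^2)\big]\,dt .
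\]
Apply Lemma~\ref{lem:tail} and \eqref{mgf}, treating pure and mixed nodes separately. Since $\int_s^\infty e^{-at^2}dt\le e^{-as^2}/(2as)$,
\[
\E[W;\cE]\le C_\eta\Big[\frac{L(z_m)}{d_1t_m}+\frac{m}{\sqrt{d_1}}\Big]=o(mt_m).
\]
By the definition of $V$ and by \eqref{counts}, $W$ is an upper bound for both $\sum_i(\nu_i-t^*)_+$ and $\sum_{\rm unflagged}(\rho_i-t^*)_+$. We now bound the error on $\cE$ for each of the four kinds of nodes.

\emph{Pure and unflagged.} Such a node contributes only if it is misassigned. For small $\eta$, the gap $(1-C\eta)I_*-z_m$ is at least some $\delta>0$. So the expected total error is at most $CL((1-C\eta)I_*)\le Cme^{-\delta d_1}=o(mt_m)$. The same bound covers the event $\cE^c$.

\emph{Pure and flagged.} Let $t'$ be the smallest $\rho_i$ among flagged nodes. By \eqref{dichotomy} and \eqref{self}, the number of pure flagged nodes is at most $V(t')\le2\eta m+2\xi$. By \eqref{basic}, their total error is at most $C(t^*+\beta)(\eta m+\xi)+CW$. Since $m\to\infty$, its mean is at most $(C\eta+o(1))mt_m$.

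\emph{Mixed and flagged.} The error is at most $C(\nu_i+\beta)$, which has mean at most $C_\eta d_1^{-1/2}=o(t_m)$.

\emph{Mixed and unflagged.} By the definition of $\tau$, the error is at most $\tau\big(\rho(q_*(\pi_i),p_{\hat k_i})\big)$. Parts (d) and (b) of Lemma~\ref{lem:geo} give
\[
\rho(q_*(\pi_i),p_{\hat k_i})\le(1+C\eta)\,\rho\big(q_i,q_H(e_{\hat k_i})\big)\le(1+C\eta)\rho_i+C(\nu_i+\beta).
\]
As $\tau$ is non-decreasing and Lipschitz,
\[
\ell_i\le\tau(t_m)+C\eta t_m+C(\rho_i-t^*)_++C(\nu_i+\beta).
\]
There are at most $m$ such nodes, and their terms $(\rho_i-t^*)_+$ add up to at most $W$.

Adding the four contributions, we get $n\E\cH\le m\tau(t_m)+(C\eta+o(1))mt_m$. Since $\tau(t_m)\asymp t_m$, this proves (b). \qed

\end{document}
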